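# Raising the Fairness Level Costs Almost No Regret on an Unknown Network of Fixed Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Ye, Lin and Lui learn efficient allocations of a single resource by adjusting the weights and the fairness level of a weighted alpha-fair utility. In a network, the fair allocation is computed by congestion control, and the operator who sets the weights may not know the capacity region. We ask whether efficiency can still be learned, and what a higher fairness level then costs.

We consider $N$ nodes, $T$ slots, adversarial nonincreasing convex losses with bounded gradients, and a fixed unknown convex capacity region. The operator sets the weights once per slot and observes the resulting allocation exactly. For any finite fairness levels $\alpha_t\ge\alpha_{\min}>0$, a deterministic policy has regret $\tilde O(N\sqrt T+N^4+N/\alpha_{\min})$. The hidden factor is one logarithm of $N$, $T$ and the capacity range. The bound does not grow with the fairness levels. When $T\ge N^6$ and $\alpha_{\min}\ge T^{-1/2}$, it matches up to this logarithm the worst-case regret of an operator who knows the network and has no fairness requirement.

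We also give a rule in which each node stores two numbers and sends no messages. For a fixed network size, a known lower bound on the capacities, and any constant fairness level in $[T^{-1/2},T^{1/2}]$, its regret is $\tilde O(\sqrt T)$.

**Keywords:** online learning, online resource allocation, alpha-fair utility, unknown capacity region

## 1 INTRODUCTION

### 1.1 Background and Motivation

*1.1.1 Efficiency via Fairness.* Weighted alpha-fairness [2] has two controls: a weight for each node and a fairness level $\alpha$. Wang et al. [1] turn these controls into an online learning algorithm. Each weight is the exponential of the node's accumulated merit, and the fairness level grows like $t^\epsilon$ with $\epsilon\in(0,1)$. Their regret bound is $O(T^\epsilon+T^{1-\epsilon})$, so it deteriorates when fairness grows faster than $\sqrt t$.

*1.1.2 Allocation through a Network.* That framework divides a single pool, for which the fair allocation has a closed form. In a network, flows share many links, and the transport protocol finds the fair allocation. An operator can often assign weights without knowing the routes or the capacities.

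Merit-based exponential weights already fail on two unit links. Let flow 1 use both links, and let flows 2 and 3 use one each. Let the marginal rewards be $(1,\frac23,\frac23)$ in every slot. The fair allocation in slot $t$ satisfies
$$\Big(\frac{x_1}{1-x_1}\Big)^{\alpha_t}=\frac{w_1}{w_2+w_3}=\frac{e^{(t-1)/3}}2 .$$
Hence $x_1\ge\frac12$ from slot 4 on, and each such slot loses at least $\frac16$, whatever the fairness levels are. This raises the first question.

**Question 1.** *Can an operator who only sets weights learn to be efficient on a network that it does not know?*

To obtain a chosen allocation from the network, the operator needs the normal vector of the capacity region at that allocation. As the fairness level grows, the allocation also responds less to a given change of weights. It is therefore plausible that fairness slows learning.

**Question 2.** *On a network of given size, how much regret does a higher fairness level cause?*

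### 1.2 Main Results and Key Contributions

We assume a fixed convex capacity region, nonincreasing convex losses with bounded gradients, and exact observation of the allocations. Below, $L=\ln(2NT/m)$, where each node alone can obtain a rate between $m$ and $1$.

- *A Bound that Does Not Grow with Fairness:* Cut-Alpha-Fair has regret $O(NL(\sqrt T+N^3+1/\alpha_{\min}))$ for every sequence of finite fairness levels $\alpha_t\ge\alpha_{\min}$, even an adversarial one. If all $\alpha_t\ge3N$, the regret is $O(NL(\sqrt T+N))$ (Theorem 1).
- *Optimality:* Regret $\Omega(N\sqrt T)$ is unavoidable even on a known network (Proposition 2). So for $T\ge N^6$ and $\alpha_{\min}\ge T^{-1/2}$, fairness and ignorance of the network together cost at most a factor $O(L)$ in the worst case.
- *Minimum Guarantees:* Suppose the benchmark meets nonincreasing convex guarantees in every slot, and $m$ and $\alpha_{\min}$ are known. Then the regret bound is preserved up to a constant, and the total violation exceeds it by at most a factor $O(\log T)$ (Corollary 1).
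- *A Rule without Communication:* For a constant fairness level $\alpha$ and known $m$, Local-Alpha-Fair updates each weight from that node's own rate and marginal reward. Its regret is $\tilde O(\sqrt T+\alpha+1/\alpha)$, with factors polynomial in $N/m$ (Theorem 2).

Section 2 reviews related work, and Section 3 gives the model. Sections 4 and 5 present the two frameworks, and Section 6 concludes. The proofs are in the appendices.

## 2 LITERATURE REVIEW

Table 1 compares the closest settings.

**Table 1: Learning with limited access to the feasible region** (dependence on $T$ only)

| Work | Access to the region | Who picks the decision | Regret |
|---|---|---|---|
| [1] | known single pool | fair allocation, $\alpha_t\propto t^\epsilon$ | $O(T^\epsilon+T^{1-\epsilon})$ |
| [3, 4] | proportionally fair allocation | network | fixed utilities, convergence only |
| [8] | linear optimization oracle | learner | $O(T^{3/4})$ |
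| [10] | separation oracle | learner | $\tilde O(\sqrt T)$ |
| This paper | one fair allocation per slot, any finite $\alpha_t\ge T^{-1/2}$ | network | $\tilde O(\sqrt T)$ |

### 2.1 Utility-Guided Allocation

In Kelly's decomposition [3], users choose weights and the network computes a proportionally fair allocation. Akhil and Sundaresan [4] study an iterative version. NUMFabric [5] steers a weighted max-min fair transport using prices computed by switches. These works optimize fixed utilities. Regret bounds for unknown or changing utilities appear in [6, 7], where the controller also schedules the network.

### 2.2 Learning-based Online Allocation

With one linear optimization per round, Online Frank–Wolfe has regret $O(T^{3/4})$ [8], and this rate is optimal among dimension-free bounds for such methods [9]. With a separation oracle, Mhammedi [10] obtains $\tilde O(\sqrt{dT}+\kappa d)$ in dimension $d$ and asphericity $\kappa$. That result is the closest precedent for moving the geometric cost into a lower-order term.

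In these models oracle calls incur no loss, and the learner may play any feasible point it has found. In our model the answer to the single query is the decision.

### 2.3 Proposed Framework in This Paper

To our knowledge, no earlier work gives a near-optimal regret bound for an unknown alpha-fair network that is uniform in the fairness level. We use several known ideas:

- Cutting through the mean of a log-concave distribution is the center-of-gravity method [11].
- Continuous exponential weights appear in [13], and inequality (9) adapts a Gibbs-distribution bound from [12].
- The local rule is related to multiplier methods with non-quadratic penalties [14].
- Corollary 1 is a restart version of the exponential penalty of Sinha and Vaze [15].

The new step is to charge the gap between the intended and delivered allocations to what the delivered allocation reveals about the region.

## 3 SYSTEM MODEL

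### 3.1 Online Allocation Problem

There are $N\ge2$ nodes and $T$ slots. Products, quotients and powers of vectors are taken coordinatewise.

**Assumption 1.** *The capacity region $\mathcal X\subseteq[0,1]^N$ is fixed, compact and convex. It is down-closed: $0\le y\le x\in\mathcal X$ implies $y\in\mathcal X$. For some $m>0$, it contains $m$ times each unit vector.*

Put $\rho=N/m$ and $L=\ln(2\rho T)>1$. By convexity and down-closedness, $[0,1/\rho]^N\subseteq\mathcal X$.

**Assumption 2.** *Each loss $f_t$ is convex on $\mathcal X$ and has a subgradient in $[-1,0]^N$ at every point.*

The losses may be chosen by an adaptive adversary. Monotonicity is needed because fair allocations are always Pareto optimal. On the single pool of [1], it can be arranged by subtracting a multiple of $\sum_nx_n$, which is constant on the allocations considered there.

### 3.2 Weighted Alpha-Fair Allocation

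For weights $w>0$ and a level $\alpha\in(0,\infty)$, the $(w,\alpha)$-fair allocation maximizes $\sum_nw_nx_n^{1-\alpha}/(1-\alpha)$ over $\mathcal X$. For $\alpha=1$ the objective is $\sum_nw_n\ln x_n$.

The maximizer $x$ is unique. It is strictly positive because marginal utilities are infinite at zero. Its first-order condition says that the *price vector* $p=wx^{-\alpha}$ satisfies
$$\langle p,y-x\rangle\le0\qquad\text{for all }y\in\mathcal X. \tag{1}$$
Node $n$ can compute $p_n$ from its own weight and rate.

### 3.3 Problem Formulation

The operator knows $N$ and $T$, but not $\mathcal X$. Slot $t$ has two phases.

- A fairness level $\alpha_t\in[\alpha_{\min},\infty)$ is announced. The operator chooses $w_t>0$, and the network implements the $(w_t,\alpha_t)$-fair allocation $x_t$.
- The operator observes $x_t$ and a marginal reward $r_t\in[0,1]^N$, where $-r_t$ is a subgradient of $f_t$ at $x_t$.

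The regret against $x^\star\in\mathcal X$ is
$$Reg_T=\sum_t\big(f_t(x_t)-f_t(x^\star)\big)\le\sum_t\langle r_t,x^\star-x_t\rangle. \tag{2}$$
Our upper bounds hold for the right-hand side and for every $x^\star$.

We call $S_t=\sum_{i<t}r_i$ the *merit*. Since $a\le2\ln(1+a)$ on $[0,1]$, every node satisfies
$$\sum_t\frac{r_{t,n}}{1+S_{t,n}}\le2\ln(1+T)\le2L. \tag{3}$$

## 4 CUT-ALPHA-FAIR FRAMEWORK

### 4.1 Core Idea

We write the weights as $w=qu^\alpha$, where $u$ is a *target allocation* and $q$ is a *predicted price*. The delivered allocation and price then satisfy $p=q(u/x)^\alpha$. A node therefore falls short of its target exactly when its price exceeds the prediction. We measure the mismatch by
$$E=\sum_nE_n,\qquad E_n=(p_n-q_n)(u_n-x_n)\ge0 .$$

**Proposition 1.** *Let $u\in(0,1]^N$, $q>0$ and $w=qu^\alpha$. For every $r\in[0,1]^N$ and $\kappa>0$,*
$$\langle r,u-x\rangle\le\kappa\sum_n\frac{r_n}{q_n}+\frac{E}{4\kappa\alpha}. \tag{4}$$

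Each term on the right can be controlled.

- **Prediction:** If predicted prices exceed the merits, then (3) bounds the first term.
- **Exploration:** If $q$ is nearly normal at $u$ to a polytope containing $\mathcal X$, then a large $E$ means that inequality (1) cuts $u$ off. The cut lowers the best reward that still appears possible, and this pays for the slot.

The factor $1/\alpha$ in (4) shows that fairness also helps. At a high fairness level, an inaccurate price prediction moves the allocation very little.

### 4.2 Framework Design

*4.2.1 Outer Approximation.* The framework keeps a merit vector $S$ and a polytope $\mathcal K\supseteq\mathcal X$. For a parameter $R$, it uses the objective
$$F(y)=\langle S,y\rangle+R\sum_n\ln y_n .$$

*4.2.2 Target.* We run two copies. Each has its own $S$ and $\mathcal K$ and acts only in its own slots.

- The *hot copy* serves slots with $\alpha_t\ge3N$. It uses $R=\sqrt T$ and temperature $\theta=3N$. Its target is the mean of the density on $\mathcal K$ proportional to $e^{F/\theta}$.
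- The *cold copy* serves the other slots. It uses $R=\sqrt T+432N^3$. Its target is the maximizer of $F$ on $\mathcal K$, and we set $\theta=0$.

*4.2.3 Weights.* Both copies predict the price $q=\nabla F(u)=S+R/u$.

**Algorithm 1: Cut-Alpha-Fair**

1. For each copy, set $S=0$ and $\mathcal K=[0,1]^N$.
2. In slot $t$, select the copy according to $\alpha_t$ and compute its target $u$.
3. Submit $w_t=(S+R/u)\,u^{\alpha_t}$.
4. Observe $x_t$ and $r_t$, and compute $p_t=w_tx_t^{-\alpha_t}$.
5. Update this copy by $S\leftarrow S+r_t$ and $\mathcal K\leftarrow\mathcal K\cap\{y:\langle p_t,y-x_t\rangle\le0\}$.

By (1), $\mathcal K$ always contains $\mathcal X$. The algorithm needs neither $m$ nor $\alpha_{\min}$.

### 4.3 Performance Analysis

Fix one copy and number its slots consecutively. Its potential is
$$V_t=\theta\ln\int_{\mathcal K_t}e^{F_t(y)/\theta}\,dy\quad\text{(hot)},\qquad V_t=\max_{y\in\mathcal K_t}F_t(y)\quad\text{(cold)}.$$
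The main step is to show that this potential grows little faster than the reward actually delivered:
$$V_{t+1}-V_t\le\langle r_t,x_t\rangle+\frac{2N}R+\kappa\sum_n\frac{r_{t,n}}{1+S_{t,n}}. \tag{5}$$
Here $\kappa=R$ for the hot copy, and $\kappa=4/\alpha_{\min}+12(T+R)/R$ for the cold copy. Summing (5) gives our main result.

**Theorem 1.** *Under Assumptions 1 and 2, for any finite fairness levels $\alpha_t\ge\alpha_{\min}>0$, Algorithm 1 satisfies*
$$Reg_T\le B:=NL\Big(32\sqrt T+461N^3+\frac8{\alpha_{\min}}\Big).$$
*If all $\alpha_t\ge3N$, then $Reg_T\le NL(5\sqrt T+4N)$. Both bounds also hold if the run stops before slot $T$.*

The leading term cannot be improved by more than $O(L)$. The following is the standard random-reward bound [16].

**Proposition 2.** *There is a region with $m=1$ on which every policy has worst-case expected regret at least $\lfloor N/2\rfloor\sqrt{T/8}$. This holds even if the policy knows the region and chooses allocations directly.*

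**Remark 1.** *For a fixed network and $\alpha_t=t^\epsilon$, Theorem 1 gives regret $O(\sqrt T\log T)$ for every $\epsilon\ge-\frac12$. The bound $O(T^\epsilon+T^{1-\epsilon})$ of [1] has square-root order only at $\epsilon=\frac12$, and it concerns a known single pool.*

We next add minimum guarantees $g_{t,j}(x)\le0$, revealed at the end of slot $t$. Let $v_t(x)=\max\{0,\max_jg_{t,j}(x)\}$ be the violation.

**Corollary 1.** *In the setting of Theorem 1, suppose that $m$ and $\alpha_{\min}$ are known and that the finitely many functions $g_{t,j}$ satisfy Assumption 2. Suppose also that $x^\star$ meets every guarantee in every slot. Then a restarted version of Algorithm 1 achieves*
$$Reg_T\le2B,\qquad\sum_tv_t(x_t)\le5B(1+\log_2T).$$

Surplus in one slot does not cancel violation in another. The corollary covers fixed rate guarantees, such as the starvation constraints in the scheduling example of [1]. It does not cover guarantees that the benchmark meets only in expectation.

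## 5 LOCAL-ALPHA-FAIR FRAMEWORK

Algorithm 1 is centralized and stores every cut. We now replace the polytope by a moving average of past prices, which each node can maintain alone.

### 5.1 Framework Design

Let the fairness level be a constant $\alpha$, and let all nodes know $N$, $T$, $\alpha$ and $m$. Put $\ell=4+\ln(12\rho^2)$ and
$$R=\sqrt{48\rho T}+48\rho(1+\alpha),\qquad\Gamma=\sqrt{48\rho T}+48\rho\ell+\frac1\alpha,\qquad k=\alpha\Gamma\ge1 .$$

**Algorithm 2: Local-Alpha-Fair, at each node**

1. Start with the target $u_1=1/(12\rho^2)$ and the predicted price $q_1=\Gamma+R\ell$.
2. In slot $t$, submit $w_t=q_tu_t^\alpha$ and observe the node's own $x_t$ and $r_t$.
3. Compute $p_t=w_tx_t^{-\alpha}$ and $d_t=(p_t-q_t)/k$.
4. Set $q_{t+1}=q_t+d_t$ and $u_{t+1}=u_t\exp\big((r_t-d_t)/R\big)$.

The target follows an exponential merit update, as in [1]. The difference is that each rise in the predicted price is deducted from the merit.

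### 5.2 Performance Analysis

**Theorem 2.** *Under Assumptions 1 and 2, for every constant $\alpha\in(0,\infty)$, Algorithm 2 satisfies*
$$Reg_T=O\Big(NL\Big(\sqrt{\rho T}+\rho\alpha+\rho L+\frac1\alpha\Big)\Big),$$
*with an absolute implied constant.*

**Remark 2.** *For fixed $N$ and $m$, the regret is $O(\sqrt T\log T)$ uniformly over $T^{-1/2}\le\alpha\le T^{1/2}$. This range includes proportional fairness. Each node uses constant time per slot.*

## 6 CONCLUSION AND FUTURE WORK

Setting weights is enough to learn efficient allocations on an unknown convex network with monotone losses. Once $T\ge N^6$, the minimax regret is $N\sqrt T$ up to the factor $O(L)$, for all finite fairness levels above $T^{-1/2}$.

We do not determine the optimal regret for shorter horizons or smaller fairness levels. We also do not treat exact max-min fairness, where (1) supplies no prices. Our analysis assumes exact observations and exact computation of the targets. Since a relative error in a rate is amplified about $\alpha$ times in its price, noisy rates may restore a cost of fairness.

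## APPENDIX A: PROOFS OF PROPOSITION 1 AND THEOREM 1

### A.1 Proof of Proposition 1

Nodes with $u_n\le x_n$ contribute at most zero to the left side of (4). If $u_n>x_n$, then
$$p_n-q_n\ge\alpha q_n\ln\frac{u_n}{x_n}\ge\alpha q_n\frac{u_n-x_n}{u_n}\ge\alpha q_n(u_n-x_n).$$
Hence $q_n(u_n-x_n)^2\le E_n/\alpha$, and
$$r_n(u_n-x_n)\le\frac{\kappa r_n^2}{q_n}+\frac{q_n(u_n-x_n)^2}{4\kappa}\le\frac{\kappa r_n}{q_n}+\frac{E_n}{4\kappa\alpha}.$$
Summing over the nodes proves (4). ∎

In the next two subsections we drop the slot index. Both copies satisfy
$$q_n\ge1+S_n,\qquad u_nq_n=u_nS_n+R\le T+R, \tag{6}$$
and the definition of $E$ gives
$$E=\langle p,u-x\rangle+\langle q,x-u\rangle. \tag{7}$$

### A.2 Inequality (5) for the Hot Copy

We use two published facts.

- *Grünbaum's inequality* [17, Lemma 5.12]: under a log-concave density, every halfspace containing the mean has probability at least $1/e$.
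- *The Brascamp–Lieb inequality* [18]: if a density on a convex body is proportional to $e^{-W}$ with $\nabla^2W\succeq\lambda I$ and $\lambda>0$, then $\operatorname{Var}\langle a,y\rangle\le\|a\|_2^2/\lambda$.

Let $\pi$ be the current density, whose mean is $u$.

**Step 1: the effect of the reward.** Put $\phi(s)=\theta\ln\mathbb E_\pi e^{s\langle r,y\rangle/\theta}$. Then $\phi(0)=0$ and $\phi'(0)=\langle r,u\rangle$. Moreover, $\phi''(s)$ is $1/\theta$ times the variance of $\langle r,y\rangle$ under a linear tilt of $\pi$. Every such tilt has $\nabla^2W=\operatorname{diag}(R/(\theta y_n^2))\succeq(R/\theta)I$. Thus $\phi''\le N/R$. Since $\mathcal K_{t+1}\subseteq\mathcal K_t$,
$$V_{t+1}-V_t\le\phi(1)\le\langle r,u\rangle+\frac N{2R}. \tag{8}$$

**Step 2: the predicted price is nearly normal.** We claim that
$$\langle q,z-u\rangle\le N\theta\qquad\text{for all }z\in\mathcal K_t. \tag{9}$$
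Fix $s\in(0,1)$ and put $D(y)=F((1-s)y+sz)-F(y)$. This function is convex, because it is an affine function plus $R\sum_n\ln(1-s+sz_n/y_n)$.

The map $y\mapsto(1-s)y+sz$ sends $\mathcal K_t$ into itself. A change of variables and Jensen's inequality give
$$1\ge(1-s)^N\,\mathbb E_\pi e^{D(y)/\theta}\ge(1-s)^Ne^{D(u)/\theta}.$$
Hence $D(u)\le-N\theta\ln(1-s)$. Dividing by $s$ and letting $s\downarrow0$ proves (9).

**Step 3: the target is cut off.** Suppose $\langle p,u-x\rangle>0$. Then $\mathcal K_{t+1}$ misses the halfspace $\{y:\langle p,y-u\rangle\ge0\}$, so $\pi(\mathcal K_{t+1})\le1-1/e$. Since $\langle r,y\rangle\le N$ on $\mathcal K_t$,
$$V_{t+1}-V_t\le N+3N\ln(1-1/e)<0 .$$
This implies (5).

**Step 4: the target is not cut off.** Suppose $\langle p,u-x\rangle\le0$. By (7) and (9) with $z=x$, we have $E\le N\theta\le N\alpha$. Proposition 1 with $\kappa=R$ gives
$$\langle r,u\rangle\le\langle r,x\rangle+R\sum_n\frac{r_n}{q_n}+\frac N{4R}.$$
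Together with (6) and (8), this proves (5). ∎

### A.3 Inequality (5) for the Cold Copy

Here $u$ maximizes $F$ on $\mathcal K_t$, so $\langle q,y-u\rangle\le0$ for all $y\in\mathcal K_t$. In particular, (7) gives $\langle p,u-x\rangle\ge E$. Put $\bar\alpha=\max\{1,\alpha\}\le3N$.

**Step 1: the size of the price error.** We claim that
$$\sum_nu_n^2(p_n-q_n)^2\le3\alpha(T+R)E+3\bar\alpha^2E^2. \tag{10}$$
Fix a node, drop its index, and put $s=\ln(u/x)$. Then $p=qe^{\alpha s}$.

- If $s\le0$, then $q-p\le\alpha q\ln(x/u)\le\alpha q(x-u)/u$. So $u^2(p-q)^2\le\alpha uqE_n$.
- If $0<s\le1/\bar\alpha$, then $e^{\alpha s}-1\le(e-1)\alpha s$ and $1-e^{-s}\ge(1-1/e)s$. So
$$u^2(p-q)^2=uq\,\frac{e^{\alpha s}-1}{1-e^{-s}}\,E_n\le3\alpha uqE_n .$$
- If $s>1/\bar\alpha$, then $E_n=u(p-q)(1-e^{-s})\ge u(p-q)(1-1/e)/\bar\alpha$. So $u^2(p-q)^2\le3\bar\alpha^2E_n^2$.

Summing and using (6) proves (10).

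**Step 2: the effect of the cut.** Set
$$\tau=\min\Big\{\frac18,\ \frac R{24\alpha(T+R)},\ \frac R{24\bar\alpha^2E}\Big\},$$
where the last entry is omitted if $E=0$. Let $b_n=u_n\big(r_n-\tau(p_n-q_n)\big)/R$ and $\omega(z)=z-1-\ln z$. For positive $y\in\mathcal K_{t+1}$ we have the identity
$$F_{t+1}(y)-V_t=\langle r,y\rangle+\langle q,y-u\rangle-R\sum_n\omega(y_n/u_n).$$
Add the nonnegative quantities $-\tau\langle p,y-x\rangle$ and $-(1-\tau)\langle q,y-u\rangle$ to the right side. Using $\langle p,u-x\rangle\ge E$, we obtain
$$F_{t+1}(y)-V_t\le\langle r,u\rangle-\tau E+R\sum_n\Big[b_n\Big(\frac{y_n}{u_n}-1\Big)-\omega\Big(\frac{y_n}{u_n}\Big)\Big].$$

We check that $b_n\le\frac12$. If $p_n\ge q_n$, then $b_n\le1/R$. Otherwise, $x_n\le1$ gives
$$u_n(q_n-p_n)=(u_nS_n+R)\big(1-(u_n/x_n)^\alpha\big)\le\alpha Tu_n\ln(1/u_n)+R\le\alpha T+R .$$
Thus $b_n\le\frac1R+\frac1{24}+\frac18\le\frac12$.

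For $b\le\frac12$, we have $\sup_{z>0}[b(z-1)-\omega(z)]=-b-\ln(1-b)\le b^2$. By (10) and the choice of $\tau$,
$$R\sum_nb_n^2\le\frac{2N}R+\frac{2\tau^2}R\big(3\alpha(T+R)E+3\bar\alpha^2E^2\big)\le\frac{2N}R+\frac{\tau E}2 .$$
Maximizing over $y$ therefore gives
$$V_{t+1}-V_t\le\langle r,u\rangle+\frac{2N}R-\frac{\tau E}2. \tag{11}$$

**Step 3: paying for the shortfall.** If $\tau$ equals its third entry, then
$$\frac{\tau E}2=\frac R{48\bar\alpha^2}\ge N\ge\langle r,u\rangle,$$
and (5) follows from (11).

Otherwise, apply Proposition 1 with parameter $1/(2\alpha\tau)$. This parameter equals $4/\alpha$ or $12(T+R)/R$, so it is at most $\kappa$. The last term of (4) becomes $\tau E/2$. Then (6) and (11) give (5). ∎

### A.4 Proof of Theorem 1

Fix a copy that serves $T'\le T$ slots. Initially $F_1\le0$ on the unit cube, so $V_1\le0$.

The set
$$\mathcal Y=\Big(1-\frac1T\Big)x^\star+\frac1T\Big[\frac1{2\rho},\frac1\rho\Big]^N$$
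lies in $\mathcal X$ and hence in $\mathcal K_{T'+1}$. It has volume $e^{-NL}$. Its points satisfy $y\ge(1-1/T)x^\star$ and $y_n\ge e^{-L}$. For either copy, it follows that
$$V_{T'+1}\ge\langle S_{T'+1},x^\star\rangle-N-(R+\theta)NL .$$
Summing (5) and using (3), we get
$$\sum_{t\le T'}\langle r_t,x^\star-x_t\rangle\le N+(R+\theta)NL+\frac{2NT}R+2\kappa NL .$$

For the hot copy, this is at most $NL(5\sqrt T+4N)$. For the cold copy, it is at most $NL(27\sqrt T+457N^3+8/\alpha_{\min})$. The two copies partition the slots, so adding their bounds and using (2) proves the theorem. ∎

## APPENDIX B: PROOFS OF PROPOSITION 2 AND COROLLARY 1

**Proof of Proposition 2.** Form $\lfloor N/2\rfloor$ pairs of nodes, and let each pair share its own unit link. In each slot, an independent fair coin for each pair gives marginal reward 1 to one node and 0 to the other. The losses are linear.

Any policy earns at most $T/2$ per pair in expectation. The best fixed allocation earns $T/2+|W|/2$, where $W$ is a sum of $T$ independent signs. Khintchine's inequality gives $\mathbb E|W|\ge\sqrt{T/2}$. Summing over the pairs proves the claim. ∎

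**Proof of Corollary 1.** In epoch $j=0,1,\dots$, run a fresh instance of Algorithm 1 on the losses $(f_t+2^jv_t)/(1+2^j)$. These satisfy Assumption 2. End the epoch as soon as its total violation $W_j$ reaches $4B$.

Let $G_j$ be the regret of epoch $j$ under the original losses. Since $v_t(x^\star)=0$, Theorem 1 gives
$$G_j+2^jW_j\le(1+2^j)B .$$
Thus every completed epoch has $G_j\le-2^{j+1}B$. The final, possibly empty, epoch $J$ has $G_J\le2^{J+1}B$. These bounds sum to $2B$.

Assumption 2 gives $G_j\ge-NT$, and $B\ge N$. If $J\ge1$, applying this to epoch $J-1$ yields $2^J\le T$. Finally, $v_t(x_t)\le v_t(x^\star)+N=N$, so each epoch has violation at most $4B+N\le5B$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Let $h(a)=\max_{y\in\mathcal X}\langle a,y\rangle$. This function is convex, and (1) says that $h(p_t)=\langle p_t,x_t\rangle$.

Put $P=\Gamma R/2$ and $c=P/\rho$. Each of $(1+\alpha)\Gamma$, $R\ell$ and $T$ is at most $\Gamma R/(48\rho)$. Therefore
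$$8(k+q_1+T)\le c. \tag{12}$$
In scalar formulas we drop the node index, and a prime denotes the next slot. The updates imply
$$R\ln(u_t/u_1)=S_t+q_1-q_t. \tag{13}$$
In particular, $q_t>q_1+T$ implies $u_t\le u_1$.

### C.1 Targets and Prices Stay Bounded

**Lemma 1.** *In every slot, (a) $u_{t,n}\le e^2$ for all $n$, (b) $h(q_t)\le cN$, and (c) $h(p_t)\le cN$. Statement (a) also holds at $t=T+1$.*

We first record what these statements imply in a given slot. Since $h(a)\ge ma_n$ for $a\ge0$, statements (b) and (c) give $p,q\le P$. Statement (a) and (13) give
$$q_t\ge\Gamma+2R+S_t. \tag{14}$$

Put $s=\ln(u/x)$, so that $p=qe^{\alpha s}$. By the mean value theorem, $p-q=\xi\alpha s$ for some $\xi$ between $p$ and $q$. Hence
$$d=\nu Rs\ \text{ with }0<\nu\le\tfrac12,\qquad\text{and}\qquad d\ge qs/\Gamma\ \text{ if }s\ge0. \tag{15}$$

**Proof.** We use induction on $t$. Statements (a) and (b) hold at $t=1$ by (12).

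*Statement (b).* The vector $q'$ is a convex combination of $q$ and $p$, and $h$ is convex.

*Statement (a).* By (15), $u'=ue^{r/R-\nu s}$.

- If $s\le0$, then $u'\le xe^{1/R}\le e$.
- If $0<s\le1$, then $u\le e$ and so $u'\le e^2$.
- If $s>1$, then $d\ge1$ by (14) and (15), so $u'\le u$.

*Statement (c) for $\alpha<1$.* We deduce it from (a) and (b) in the same slot. If $q\le q_1+T$, then $qu\le e^2(q_1+T)\le c$. Otherwise $qu\le Pu_1\le c$. The arithmetic–geometric mean inequality gives
$$h(p)=\sum_nq_nu_n^\alpha x_n^{1-\alpha}\le\alpha\langle q,u\rangle+(1-\alpha)h(q)\le cN .$$

*Statement (c) for $\alpha\ge1$.* The fair allocation minimizes $\sum_nw_ny_n^{1-\alpha}$ over positive $y\in\mathcal X$; for $\alpha=1$ this sum is constant. At $t=1$, taking every $y_n=1/\rho\ge u_1$ gives $h(p_1)\le Nq_1\le cN$. For the inductive step, taking $y=x$ gives
$$h(p')\le\sum_nx_np_n\,w_n'/w_n. \tag{16}$$

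By (14), $kq\ge4P$. Also $\alpha/R=k/(2P)$. Thus
$$\ln\frac{w'}w=\ln\Big(1+\frac{p-q}{kq}\Big)+\frac{kr-(p-q)}{2P}\le\frac{2k+2q-p}{4P}.$$
Put $\lambda=c/(4P)=1/(4\rho)$. We show that every node satisfies
$$xp\,w'/w\le(1-\lambda)xp+\lambda c. \tag{17}$$

If $q\le q_1+T$, then (12) gives $pw'/w\le pe^{(c-p)/(4P)}$. This function of $p$ is concave on $[0,P]$. It therefore lies below its tangent at $c$, which is $(1-\lambda)p+\lambda c$. Multiplying by $x\le1$ gives (17).

If $q>q_1+T$, then $xp=uq^{1/\alpha}p^{1-1/\alpha}\le u_1P$. Also $w'/w\le e$, because $k,q\le P$. Hence $xpw'/w\le ec/(12\rho)\le\lambda c$, which again gives (17).

Now (16) and (17) yield $h(p')\le(1-\lambda)h(p)+\lambda cN\le cN$. ∎

### C.2 The Regret Bound

Put $g_t=r_t-d_t$. We split the right side of (2) into a price part and a merit part.

**The price part.** Convexity of $h$ and $\langle q_t,x_t\rangle\le h(q_t)$ give
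$$h(q_{t+1})\le\Big(1-\frac1k\Big)h(q_t)+\frac1k\langle p_t,x_t\rangle\le h(q_t)+\langle d_t,x_t\rangle .$$
Also $\sum_t\langle d_t,x^\star\rangle\le\langle q_{T+1},x^\star\rangle\le h(q_{T+1})$. Subtracting, we get
$$\sum_t\langle d_t,x^\star-x_t\rangle\le h(q_1)\le N(\Gamma+R\ell). \tag{18}$$

**The merit part.** Fix a node. Since $u'=ue^{g/R}$, we have $R(u'-u)\le gu'$. Using Lemma 1(a) and $u_1\le1$,
$$\sum_tg_t(x^\star-u_{t+1})\le Rx^\star\ln\frac{u_{T+1}}{u_1}-R(u_{T+1}-u_1)\le R\ell. \tag{19}$$

It remains to bound $g(u'-x)=gu'(1-e^{-z})$, where
$$z=s+g/R=r/R+(1-\nu)s .$$
If $g\le0$, then $d\ge0$, so $s\ge0$ and $z\ge0$. The term is then nonpositive. It is also nonpositive if $g>0$ and $z\le0$. In the remaining case $g,z>0$, and the term is at most $e^2gz$. There are two possibilities.

- If $s\ge0$, then $g\le r$ and $d<1$. By (15), $s<\Gamma/q$. Hence $gz\le1/R+\Gamma r/q$.
- If $s<0$, then $z>0$ and $\nu\le\frac12$ give $|d|=\nu R|s|\le(1-\nu)R|s|<r$. Hence $g\le2$ and $z\le1/R$, so $gz\le2/R$.

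By (3) and (14),
$$\sum_tg_t(u_{t+1}-x_t)\le e^2\Big(\frac{2T}R+2\Gamma L\Big). \tag{20}$$

Summing (19) and (20) over the nodes and adding (18) gives
$$Reg_T\le N\Big(\Gamma+2R\ell+\frac{2e^2T}R+2e^2\Gamma L\Big).$$
Since $\ell=O(L)$, substituting $R$ and $\Gamma$ proves the theorem. ∎
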